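# Tight Regret for Budgeted Thresholding Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the *budgeted thresholding contextual bandit* that Xu et al. (2026) derived from finite-horizon restless bandits. Consider $M$ agents, $S$ states, budget $B$, horizon $T$ and margin $\Delta$. We show that both regret rates are governed by one quantity, $\kappa=\sqrt{SB(M-B)}$. We give an algorithm that knows neither $\Delta$ nor $T$ and has regret
$$O\Big(\min\Big\{\kappa\sqrt T,\ \ \frac{\kappa\log T+SM\log(eSM/\Delta)}{\Delta}\Big\}\Big).$$
For $B=M/2$, this lowers the worst-case coefficient of $\log T$ from $S^2M^2/\Delta$ to $M\sqrt S/\Delta$. We prove that the new coefficient is optimal up to a universal constant, and that $\kappa\sqrt T$ is minimax optimal up to a factor $\log^{3/2}S$. If $B+1$ agents clear the threshold in all their states, the same algorithm has bounded regret.

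## 1 Introduction

In a restless bandit, a learner distributes a fixed number of interventions among agents whose states evolve as Markov decision processes. Learning these processes within one short episode is expensive. Xu et al. (2026) therefore proposed the *budgeted thresholding contextual multi-armed bandit* (BT-CMAB), in which an intervention is charged only when its one-step benefit falls below a threshold.

Their main theorem (Theorem 4.4) concerns an $\epsilon$-greedy algorithm tuned with the margin $\Delta$. With $n_{\rm bad}$ agent-state pairs below the threshold and $D=8M/\min\{B,M-B\}$, it bounds the regret by
$$O\Big(\min\Big\{\frac{S\,n_{\rm bad}MD}{\Delta}\log T,\ \sqrt{MDBS\,n_{\rm bad}\,T\log T}\Big\}\Big).\tag{1}$$
In their proof, the hidden constant includes the ratio of the largest deficit to $\Delta$. They leave lower bounds as an open problem. To our knowledge, (1) is the best published guarantee for BT-CMAB.

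We make three contributions.

- **A Faster Algorithm Without Tuning**: *Leader-Challenger Thresholding* (Algorithm 1) improves both entries of (1) and needs no knowledge of $\Delta$ (Theorem 3.5).
- **Bounded Regret**: one spare agent that clears the threshold in every state removes the dependence on $T$, even though the outcomes without intervention are unknown.
- **Lower Bounds**: we determine the optimal worst-case coefficient of $\log T$ up to a universal constant, both for unknown and for known $\Delta$ (Theorem 4.1, Corollary 4.2). We determine the minimax regret up to a factor $\log^{3/2}S$ (Theorem 4.3).

The table gives the worst-case orders for $B=M/2$.

| | Bound (1) | Our upper bound | Our lower bound |
|---|---|---|---|
| Coefficient of $\log T$, $\Delta$ known | $S^2M^2/\Delta$ | $M/\Delta$ | $M/\Delta$ |
| Coefficient of $\log T$, $\Delta$ unknown | not covered | $M\sqrt S/\Delta$ | $M\sqrt S/\Delta$ |
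| Margin-free regret | $SM^{3/2}\sqrt{T\log T}$ | $M\sqrt{ST}$ | $M\sqrt{ST}/\log^{3/2}S$ |

### 1.1 Additional Related Work

**Satisficing Bandits.** A known threshold permits bounded regret in ordinary bandits (Bubeck et al., 2013; Michel et al., 2023; Feng et al., 2024), although changing means can destroy this property (Zhang et al., 2026). In those models an arm is verified by playing it. In BT-CMAB, verifying an agent also requires withholding the intervention, which must then go to someone else.

**Semi-Bandits and Uplift.** One may regard agent-state-action triples as the base arms of a semi-bandit. Standard analyses (Kveton et al., 2015) charge a logarithmic term to each base arm, so the coefficient is at least linear in $SM$. Ye et al. (2025) remove $\log T$ from the gap-free semi-bandit bound of an index policy. Hsieh et al. (2022) learn uplifts over an unknown baseline. These works do not treat the thresholding cost.

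**Techniques.** Our index adapts MOSS (Audibert and Bubeck, 2009) and its anytime and weighted versions (Degenne and Perchet, 2016; Lattimore, 2015). Its analysis uses the exchange argument of Kveton et al. (2014). We also borrow leaders and challengers from Russo (2016), centered randomization from Greenewald et al. (2017), and ranking by cumulative surplus from Tamatsukuri and Takahashi (2019). Theorem 4.1 uses change of measure in the form given by Garivier et al. (2019). Theorem 4.3 uses moment matching, as in positivity testing (Juditsky and Nemirovski, 2002; Blanchard et al., 2018), with Chebyshev polynomials as in Wu and Yang (2019).

## 2 Restless Bandits and the Thresholding Reformulation

There are $M$ agents, each with $S$ states, and a budget $1\le B\le M-1$. In round $t=1,\dots,T$, with $T\ge2$, the learner observes every state $s_t^m$ and *activates* a set $A_t$ of exactly $B$ agents. The others are *passive*. Agent $m$ receives action $a=\mathbb I\{m\in A_t\}$ and independently moves to $s^m_{t+1}\sim P_a^m(s_t^m,\cdot)$. It then yields an observed reward $r_t^m$ with conditional mean $R^m(s^m_{t+1})$.

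For a *pair* $x=(m,s)$ and a known threshold $\gamma$, put
$$\phi_x(a)=\sum_{s'}P^m_a(s,s')R^m(s'),\qquad \theta_x=\phi_x(1)-\phi_x(0)-\gamma .$$
The pair is *good* if $\theta_x\ge0$ and *bad* otherwise. Its *deficit* is $\delta_x=(-\theta_x)_+$. In each round an agent inherits the attributes of its current pair. Under the assumptions below the reference policy has zero cost, so the regret of Xu et al. is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\sum_{m\in A_t}\delta_{(m,s_t^m)} .$$

The *margin* $\Delta$ is the smallest $\theta_x$ among good pairs, and $\delta_{\min}$ is the smallest deficit among bad pairs. An agent is *reliable* if all its pairs are good. We write
$$K=SM,\qquad b=\min\{B,M-B\},\qquad \beta=B(M-B)/M,\qquad \kappa=\sqrt{K\beta}.$$
Note that $\beta\le b\le2\beta$ and $1\le\kappa\le K$. The letters $c,C$ denote positive universal constants that may change between occurrences.

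## 3 Learning in BT-CMAB

Our algorithm has two components. An index proposes a set of $B$ agents, called the *leader*. Occasional randomized trials then verify the proposal, and the index is switched off whenever verification succeeds.

**The Leader.** The index uses only the rounds that Algorithm 1 *logs*. Let $n_{x,a}$ count the logged rounds in which pair $x$ received action $a$, and let $\hat\phi_x(a)$ be its average reward in those rounds. Put $V_x=1+n_{x,0}+n_{x,1}$, $p_1=B/M$ and $p_0=1-p_1$. Define
$$U_x(a)=\hat\phi_x(a)+g(n_{x,a},\,p_aV_x),\qquad g(n,h)=\sqrt{8\log^+(h/n)/n},$$
with $U_x(a)=1$ if $n_{x,a}=0$. The leader $\widetilde A_t$ consists of the $B$ agents with the largest $U_x(1)-U_x(0)$.

**Trials.** In a *trial* between two agents, a fair coin activates one and leaves the other passive. Each participant, with action $a$ and reward $r$, records for its pair the sample
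$$Y=(2a-1)(2r-1)-\gamma,$$
which is unbiased for $\theta_x$. Let $\nu_x$ be the number of samples of $x$ and $F_x$ their sum. Put $w(n,y)=\sqrt{50\,n\log y}$ and $w(0,\cdot)=0$. At the start of round $t$:

- The *score* of $x$ is $z_x=F_x-2w(\nu_x,K\nu_x)$, and $x$ is *trusted* if $z_x>0$.
- The pair $x$ is *confirmed* if $F_x>2w(\nu_x,Kt)$. Since $\nu_x\le t$, confirmed pairs are trusted.
- For $h\in\{1,2,4,\dots\}$, pool the samples that agent $m$ recorded as the *challenger* in Algorithm 1 when its score before the trial was below $-h$. Let $\nu_{m,h}$ be their number and $F_{m,h}$ their sum. Agent $m$ is *dismissed* if $F_{m,h}<-w(\nu_{m,h},Kht)$ for some $h$.

These labels are recomputed in every round.

> **Algorithm 1: Leader-Challenger Thresholding**
>
> Set $N=0$. In each round, apply the first case that fits. Break ties arbitrarily.
>
> 1. **Free round.** If at least $B+1$ agents are trusted, take $B+1$ of them. Run a trial between the one with the smallest $\nu_x$ and any other, and activate the remaining $B-1$.
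> 2. **Settled round.** If $B$ agents are confirmed, activate them. Failing that, if at least $M-B$ agents are dismissed, leave $M-B$ of these passive and activate the rest.
> 3. **Open round.** Increase $N$ by one and compute $\widetilde A_t$.
>    - If $N$ is not a perfect square, activate $\widetilde A_t$.
>    - Otherwise hold a *challenge*. The *incumbent* $i$ is an untrusted member of $\widetilde A_t$ if there is one, and an unconfirmed member if not. The *challenger* $j$ has the highest score among undismissed agents outside $\widetilde A_t$. Activate $\widetilde A_t\setminus\{i\}$ and run a trial between $i$ and $j$.
>    - Log the round if $A_t=\widetilde A_t$.

The incumbent and the challenger exist because case 2 did not apply.

### 3.1 Theoretical Guarantee

We use the assumptions of Xu et al. We normalize the mean rewards and state the subgaussian condition in conditional form, which permits nonstationary noise.

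**Assumption 3.1 (Rewards).** $R^m(s)\in[0,1]$ and $\gamma\in[-1,1]$. Given the past and $A_t$, each reward minus its mean $\phi_x(a)$ is 1-subgaussian.

**Assumption 3.2 (Positive Transitions).** Every entry of every $P_a^m$ is positive.

**Assumption 3.3 (Realizability).** Some policy incurs no cost.

In particular, $|\theta_x|\le2$. An *instance* will always mean one that satisfies these assumptions.

**Lemma 3.4 (Reliable Agents).** *At least $B$ agents are reliable.*

*Proof.* Under any policy, with positive probability every agent is in round 2 in a state that minimizes its $\theta_x$. A policy of zero cost activates $B$ good agents on this event. ∎

Let $\chi=1$ if exactly $B$ agents are reliable, and $\chi=0$ if more are.

**Theorem 3.5 (Regret Upper Bound).** *On every instance and for every $T$, Algorithm 1 satisfies*
$$\mathcal R_T\le C\kappa\sqrt T.\tag{2}$$
*If $\Delta>0$, it also satisfies*
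$$\mathcal R_T\le C\chi\min\Big\{\frac{\kappa}{\Delta},\frac{M-B}{\delta_{\min}}\Big\}\log T+C\,\frac{SM}{\Delta}\log\frac{eSM}{\Delta}.\tag{3}$$

**Theorem 3.5 Proof Sketch.** Suppose that $\chi=1$ and that every pair of every unreliable agent has deficit $\delta$. Verification can end in two ways. Confirming all $BS$ reliable pairs takes about $BS\log T/\Delta^2$ trials, at cost about $\delta$ each. Dismissing all unreliable agents costs about $(M-B)\log T/\delta$, because evidence against an agent is pooled across its states. The smaller of the two costs is at most their geometric mean, $\kappa\log T/\Delta$.

For general instances, the score levels $h$ keep an agent's good states from masking its bad ones. Only polylogarithmically many rounds are open, so the leader contributes a lower-order term. There are at most $\sqrt T$ challenges, so verification does not harm (2). The full proof is in Appendix A.

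**Remark 3.6 (Comparison with (1)).** Algorithm 1 meets (1) for all parameter values. This is trivial if $n_{\rm bad}=0$. Otherwise the second entry of (1) is at least $M\sqrt{ST\log T}\ge\kappa\sqrt{T\log T}$. The first entry dominates (3) when $T\ge K/\Delta$. When $T<K/\Delta$, it dominates the trivial bound $2n_{\rm bad}T$.

## 4 Optimality of the Regret Bounds

In this section $S\ge2$. The hard instances have $\gamma=0$ and noiseless rewards $R^m(s)\in\{0,1\}$. The learner may know $T$ and the reward functions. Put $\sigma=\sqrt{(M-B)/(BS)}$, so that $(M-B)/\sigma=\kappa$. Proofs are in Appendix B.

**Theorem 4.1 (Logarithmic Lower Bound).** *Let $0<\Delta\le1/8$ and $\sigma\Delta\le\delta\le1/8$. There is an instance with margin $\Delta$, $\delta_{\min}=\delta$ and $\chi=1$ on which*
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\frac{M-B}{192\,\delta}$$
*for every algorithm that has regret $O(T^{3/4})$ on each instance. If $\delta\ge\Delta$, it suffices that the algorithm has regret $O(T^{3/4})$ on each instance of margin $\Delta$.*

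This matches the first term of (3) over the whole stated range of $\delta$. At $\delta=\sigma\Delta$ the bound equals $\kappa/(192\Delta)$.

**Corollary 4.2 (Known Margin).** *Let $0<\Delta\max\{1,\sigma\}\le1/8$. For all sufficiently large $T$, the minimax regret over instances of margin at least $\Delta$ is, up to universal constants,*
$$\frac{\min\{\kappa,\,M-B\}}{\Delta}\,\log T .$$

Not knowing the margin therefore costs a factor of order $\max\{1,1/\sigma\}$, which is $\sqrt S$ when $B=M/2$.

**Theorem 4.3 (Finite-Horizon Lower Bounds).** *Fix any algorithm and any $B'\in\{B,B+1\}$ with $B'<M$. Among the instances with exactly $B'$ reliable agents:*

1. *if $bT\ge SM\log S$, one has $\mathcal R_T\ge c\,\kappa\sqrt T/\log^{3/2}S$;*
2. *if $0<\Delta\le c/\log^2S$ and $bT\ge SM/\Delta^2$, one of margin at least $\Delta$ has $\mathcal R_T\ge c\,SM/(\Delta\log^3S)$.*

Part 2 shows that the second term of (3) is necessary up to logarithms, with or without a spare agent.

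**Theorem 4.3 Proof Sketch.** The usual contextual construction hides a different best action in each context. Lemma 3.4 rules this out, since some agents must be good in every context. We instead build unreliable agents whose values $\theta_x$ across states match those of reliable agents in about $\log S$ moments. The transitions prevent the learner from concentrating its samples on a few states.

**Discussion.** The optimal worst-case coefficient of $\log T$ is now known up to a universal constant for all $M$, $B$ and $S\ge2$ when $\Delta$ is small. Two logarithmic gaps remain: the factor $\log^{3/2}S$ in the minimax rate, and the logarithms in the second term of (3). Apart from Lemma 3.4, our upper bound does not use the Markov property. It therefore also holds for adaptively chosen states, provided that $B$ agents are reliable.

## Appendix A: Technical Details in Section 3

We use the following standard fact. Take conditionally centered subgaussian variables with variance proxy $v$, and select a subsequence, deciding on each variable before it is drawn. Pad the subsequence with zeros and let $D_n$ be its partial sums. The maximal inequality for the supermartingale $\exp(\lambda D_n-\lambda^2vn/2)$ gives
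$$\mathbb P\Big(\max_{i\le n}D_i\ge u\Big)\le e^{-u^2/(2vn)},\tag{4}$$
and the same holds for $-D_i$. From now on, $N$ denotes the final number of open rounds.

### A.1 Cost of the Leader

In an open round, let $e_t$ be the number of bad agents in $\widetilde A_t$, and let $c_t$ be their total deficit.

**Lemma A.1.** *For every $\varepsilon\in(0,1]$,*
$$\mathbb E\sum_{t\text{ open}}\big[c_t+(\Delta-4\varepsilon)e_t\big]_+\le \frac{CK}{\varepsilon}\,\mathbb E\log\Big(e+\frac{\varepsilon^2\beta N}{K}\Big).$$

*Proof.* Given the past, an open round is logged with probability at least $1/2$. The summand is nonnegative and is determined before the coin is tossed. It therefore suffices to sum over logged rounds.

Fix a set $A^*$ of $B$ reliable agents. Put $a(x)=1$ for their pairs and $a(x)=0$ for all other pairs, and let $\bar a(x)=1-a(x)$. Match each bad member of $\widetilde A_t$, with pair $y$, to a distinct member of $A^*\setminus\widetilde A_t$, with pair $x$. The index of $y$ is at least that of $x$, so
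$$\delta_y+\Delta\le\theta_x-\theta_y\le[\phi_x(1)-U_x(1)]+[\phi_y(0)-U_y(0)]+[U_x(0)-\phi_x(0)]+[U_y(1)-\phi_y(1)].$$
Hence the summand is at most the sum, over the current pairs $x$ that receive action $\bar a(x)$, of
$$\big[\phi_x(a(x))-U_x(a(x))-\varepsilon\big]_++\big[U_x(\bar a(x))-\phi_x(\bar a(x))-\varepsilon\big]_+ .\tag{5}$$
Below, $D_n$ denotes the centered partial sums of the logged rewards for the pair and action under consideration.

*First term of (5).* Let $a=a(x)$ and $Z(h)=\sup_{n\ge1}[-D_n/n-g(n,h)]_+$. At the $v$-th logged visit to $x$ we have $V_x=v$, so $\phi_x(a)-U_x(a)\le Z(p_av)$. Applying (4) on each block $2^j\le n<2^{j+1}$ gives, for $z>0$,
$$\mathbb P(Z(h)>z)\le\sum_{j\ge0}\exp\Big(-\frac{2^jz^2}{4}-2\log^+\frac h{2^{j+1}}\Big)\le\sum_{j\ge0}\frac{4^{j+1}}{h^2}e^{-2^jz^2/4}\le\frac{C}{(hz^2)^2}.$$
Since probabilities are also at most 1, we get $\sum_{v\ge1}\mathbb P(Z(p_av)>z)\le C/(p_az^2)$. Integrating over $z\ge\varepsilon$ bounds the expected contribution of $x$ by $C/(p_a\varepsilon)$. Exactly $p_aK$ pairs have $a(x)=a$, so the total is at most $CK/\varepsilon$.

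*Second term of (5).* Let $h_x$ be $p_{\bar a(x)}$ times the total number of logged visits to $x$. The count $n_{x,\bar a(x)}$ increases whenever $x$ contributes. The contribution of $x$ is therefore at most
$$1+\sum_{n\ge1}[D_n/n-\varepsilon/2]_++\sum_{n\ge1}[g(n,h_x)-\varepsilon/2]_+ .$$
The first sum has mean at most $\int_{\varepsilon/2}^\infty\sum_{n\ge1} e^{-nz^2/2}\,dz\le4/\varepsilon$.

If $g(n,h)>z$, then either $nz^2<1$ or $nz^2<8\log(hz^2)$. So the second sum is at most
$$\int_{\varepsilon/2}^\infty\frac{8\log(e+h_xz^2)}{z^2}\,dz\le\frac C\varepsilon\log(e+h_x\varepsilon^2).$$
Finally, $\sum_xh_x\le(p_0B+p_1(M-B))N=2\beta N$. Summing over $x$ and using concavity of the logarithm completes the proof. ∎

### A.2 Free and Settled Rounds

A trial sample satisfies
$$Y-\theta_x=(2a-1)\big(\phi_x(0)+\phi_x(1)-1\big)+2(2a-1)\big(r-\phi_x(a)\big).$$
Given the history before the coin toss, this is centered and subgaussian with variance proxy $1+4=5$.

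Let $D_{x,n}$ and $D_{m,h,n}$ be the centered partial sums of the samples of pair $x$ and of pool $(m,h)$. Let $\Gamma$ be the least $y\ge1$ such that
$$|D_{x,n}|\le w(n,\max\{y,Kn\}),\qquad |D_{m,h,n}|\le w(n,\max\{y,Khn\})\tag{6}$$
for all $x,m,h$ and $n\ge1$. By (4), a deviation larger than $w(n,u)$ has probability at most $2u^{-5}$. Hence
$$\mathbb P(\Gamma>y)\le2y^{-3}\Big(\sum_{x,n}(Kn)^{-2}+\sum_{m,h,n}(Khn)^{-2}\Big)\le Cy^{-3},$$
and so $\mathbb E\Gamma^2\le C$.

Call round $t$ *early* if $Kt<\Gamma$, and *late* otherwise. In a late round, (6) holds with bounds $w(n,Kt)$ and $w(n,Kht)$ for all current counts $n$. This has three consequences:

- **(P1)** Confirmed pairs are good.
- **(P2)** Reliable agents are not dismissed.
- **(P3)** A good unconfirmed pair has $\nu_x\Delta\le3w(\nu_x,Kt)$, so $\nu_x\Delta^2\le450\log(KT)$.

**Lemma A.2.** *Let $X$ be the sum of the challenger's deficit over all challenges. Then*
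$$\mathcal R_T\le C+\mathbb E\sum_{t\text{ open}}c_t+\mathbb EX.$$

*Proof.* Open rounds cost at most $\sum c_t+X$.

Late settled rounds cost nothing. If confirmed agents are activated, this follows from (P1). Otherwise (P2) shows that the $B$ active agents include all reliable agents, so by Lemma 3.4 they are all reliable. Early settled rounds cost at most $2M\cdot\Gamma/K\le2\Gamma$ in total.

A trusted bad pair has $D_{x,\nu_x}>2w(\nu_x,K\nu_x)$, which forces $K\nu_x<\Gamma$. Thus, in a free round of positive cost, the least sampled of the $B+1$ chosen pairs has $1\le\nu_x<\Gamma/K$. Its count then increases, so there are at most $\Gamma$ such rounds. If there is any, then $M\le K<\Gamma$, so each costs at most $2\Gamma$. Taking expectations proves the lemma. ∎

### A.3 Proof of Theorem 3.5

**Proof of (2).** At most $b\le2\beta$ agents in any set of size $B$ are bad. If $\beta T<K$, then $\mathcal R_T\le4\beta T\le4\kappa\sqrt T$.

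Otherwise apply Lemma A.1 with $\varepsilon=\sqrt{K/(\beta T)}$. It gives
$$\mathbb E\sum c_t\le8\varepsilon\beta T+CK/\varepsilon\le C\kappa\sqrt T.$$
There are at most $\sqrt T$ challenges, so $X\le2\sqrt T$. Lemma A.2 now yields (2).

**Proof of (3).** Put $L=\log(eK/\Delta)\ge1$. Let $H$ be the smallest power of two that is at least $C_1\Gamma L/\Delta$, where $C_1$ is a large universal constant. Then $\Gamma\le H\le2C_1\Gamma L/\Delta$, and
$$\ell:=\log(KHT)\le C\sqrt\Gamma\,(L+\log T).$$
Although $H$ is random, we may use (6) with $h=H$, because (6) holds for all $h$ simultaneously.

*Step 1: scores.* We claim that at all times:

- **(a)** a good pair has $z_x\ge-H$, and if it is untrusted then $\nu_x\le H^2$;
- **(b)** a bad pair with $z_x\ge-H$ has $\nu_x\le H^2$ and $\nu_x\delta_x\le2H$.

If $K\nu_x<\Gamma$, then $\nu_x\le\Gamma\le H$, and a good pair has $z_x\ge-3w(\nu_x,\Gamma)\ge-22\Gamma$. Both claims follow in this case.

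Now suppose that $K\nu_x\ge\Gamma$. A good pair has $z_x\ge\nu_x\Delta-3w(\nu_x,K\nu_x)$. For a suitable universal $C_0$, this is positive when $\nu_x\ge C_0L/\Delta^2$, and it is at least $-CL/\Delta$ otherwise. This gives (a). A bad pair has
$$z_x\le-\nu_x\delta_x-w(\nu_x,K\nu_x)\le-\nu_x\delta_x-\sqrt{\nu_x},$$
which gives (b).

Call a challenge *deep* if the challenger's score is below $-H$, and *shallow* otherwise. Apply (b) at the last shallow challenge in which a given bad pair is the challenger. It shows that the shallow challenges of this pair add at most $(\nu_x+1)\delta_x\le4H$ to $X$. Shallow challenges thus contribute at most $4KH$ in total.

*Step 2: the number of deep challenges.* By (a), a deep challenger is bad. Consider a late deep challenge. Every reliable agent is undismissed by (P2), and has a higher score than the challenger by (a). Every reliable agent must therefore belong to $\widetilde A_t$.

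It follows that $\chi=1$ and that $\widetilde A_t$ is exactly the set of reliable agents. The incumbent's pair is then one of the $BS$ reliable pairs. It is unconfirmed, and its count increases. By (P3), the number of deep challenges, including early ones, satisfies
$$Q_{\rm deep}\le\Gamma+C\chi BS\,\ell/\Delta^2.\tag{7}$$

*Step 3: the cost of deep challenges.* If $\chi=0$, they add at most $2\Gamma$ to $X$.

Let $\chi=1$. Suppose that an unreliable agent $m$ is the challenger in $n_m+1\ge1$ deep challenges. Let $X_m$ be its total deficit over the first $n_m$ of them. At the last one, its pool $(m,H)$ contains exactly those $n_m$ samples, and the agent is not dismissed. With (6) and $\Gamma\le H$, this gives
$$-w(n_m,KHT)\le F_{m,H}\le-X_m+w(n_m,KHT).$$
Thus $X_m^2\le200\,n_m\ell$. There are $M-B$ unreliable agents, so Cauchy–Schwarz and (7) give
$$\sum_mX_m\le\sqrt{200(M-B)Q_{\rm deep}\,\ell}\le C\sqrt\Gamma\,\kappa\ell/\Delta .$$
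Since $X_m\ge n_m\delta_{\min}$, we also have $X_m\le200\,\ell/\delta_{\min}$. The agents' last deep challenges add at most $2M$.

Put $\lambda=\min\{\kappa/\Delta,(M-B)/\delta_{\min}\}$, which lies in $[1/2,K/\Delta]$. Adding the shallow challenges and taking expectations gives
$$\mathbb EX\le C\chi\lambda\log T+CKL/\Delta.\tag{8}$$

*Step 4: the number of open rounds.* Lemma A.1 with $\varepsilon=\Delta/8$ gives
$$\mathbb E\sum_{t\text{ open}}\Big(c_t+\frac\Delta2e_t\Big)\le\frac{CK}{\Delta}\,\mathbb E\log(e+N).\tag{9}$$
Let $Q=\lfloor\sqrt N\rfloor$ be the number of challenges. At most $\sum e_t$ of them have a bad agent in the leader.

Consider a shallow challenge in which the whole leader is good. At most $B$ agents are trusted in an open round. By the choice of the incumbent, one of the two participants is therefore untrusted. By (a) or (b), that participant has $\nu_x\le H^2$, and its count increases. Hence
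$$Q\le Q_{\rm deep}+K(H^2+1)+\sum_{t\text{ open}} e_t .$$

Let $q=1+\mathbb EQ$. By Jensen's inequality, $\mathbb E\log(e+N)\le C\log(e+q)\le C\sqrt q$. Together with (7) and (9), this yields
$$q\le u+u\sqrt q,\qquad\text{where } u=CK(L^2+\chi\log T)/\Delta^2\ge1 .$$
So $q\le4u^2$, and therefore $\mathbb E\log(e+N)\le CL+C\chi\log(1+\log T)$.

For $y\ge0$ and $v\ge1$ we have $\log(1+y)\le\log v+y/v$. Take $y=\log T$ and $v=eK/\Delta$, and substitute in (9):
$$\mathbb E\sum_{t\text{ open}} c_t\le CKL/\Delta+C\chi\log T .$$
Combining this with (8) and Lemma A.2 proves (3). ∎

## Appendix B: Technical Details in Section 4

### B.1 Proof of Theorem 4.1

Split the states into two nonempty classes, with rewards 1 and 0. A transition row *of mean $p$* picks the first class with probability $p$ and the second otherwise. It then picks a uniform state in the chosen class. For $p,p'\in[1/4,3/4]$, every entry of such a row is at least $1/(4S)$, and the KL divergence between the rows of means $p$ and $p'$ is at most $6(p-p')^2$.

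In our instance, all passive rows have mean $1/2$. Active rows have mean $1/2+\Delta$ for agents $m\le B$, and $1/2-\delta$ for agents $m>B$.

Let $n=\mathcal R_T/\delta$ be the expected number of activations of agents $m>B$. It also equals the expected number of passive actions of agents $m\le B$. So some pair $x$ of an agent $m\le B$ is passive at most $n/(BS)$ times in expectation. Likewise, some agent $j>B$ is active at most $n/(M-B)$ times in expectation.

Define an alternative by two changes. Raise the mean of the passive row of $x$ to $1/2+2\Delta$, and raise the means of all active rows of $j$ to $1/2+\min\{\delta,\Delta\}$. Now $x$ has deficit $\Delta$ and $j$ is reliable. The alternative is thus a valid instance, and its margin is $\Delta$ if $\delta\ge\Delta$.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the history in the two instances. The chain rule and $\delta\ge\sigma\Delta$ give
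$$\mathrm{KL}(\mathbb P,\mathbb P')\le24\,n\Big(\frac{\Delta^2}{BS}+\frac{\delta^2}{M-B}\Big)\le\frac{48\,\delta\,\mathcal R_T}{M-B}.$$

Let $E$ be the event that $x$ is activated at least $T/(16S)$ times. The number of visits to $x$ stochastically dominates $\mathrm{Bin}(T-1,1/(4S))$, and its expected passive count under $\mathbb P$ is $o(T)$. Hence $\mathbb P(E)\to1$. By Markov's inequality, $\mathbb P'(E)=O(T^{-1/4})$, uniformly over the finitely many choices of $(x,j)$. Data processing gives
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2\ge\Big(\frac14-o(1)\Big)\log T .$$
Comparing the two bounds proves the theorem. ∎

### B.2 Proof of Corollary 4.2

For the upper bound, run Algorithm 1 with threshold $\gamma+\Delta/2$. The good pairs are unchanged and the deficits only increase. The new margin and the new $\delta_{\min}$ are both at least $\Delta/2$. So (3) gives the claimed bound for large $T$.

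Consequently, algorithms within a factor two of minimax have regret $O(\log T)$ on the whole class. Theorem 4.1 with $\delta=\Delta\max\{1,\sigma\}$ applies to them and gives the lower bound. ∎

### B.3 Proof of Theorem 4.3

We first assume that $bT\ge SM\log S$. Put
$$\rho=\frac bM,\quad d=\lfloor S/2\rfloor,\quad k=\lceil\log_2(200d)\rceil,\quad n=\lceil600\rho T\rceil,\quad \eta=10^{-4},$$
$$\alpha=\sqrt{\frac{kd}{16en}},\qquad \varepsilon=\frac{\alpha}{1+C_2k^2},$$
where $C_2$ is a large universal constant. Then $\rho T\ge1$ and $\alpha\le1/2$. Up to universal constants,
$$\varepsilon\asymp\frac{\sqrt{S/(\rho T)}}{\log^{3/2}S}.\tag{10}$$

*Step 1: two priors.* Map the $k+1$ extremal points of the Chebyshev polynomial of degree $k$ affinely from $[-1,1]$ to points $y_0<\dots<y_k$ in $[\varepsilon,\alpha]$. By Lagrange interpolation, there are coefficients $l_i$ such that
$$f(-\varepsilon)=\sum_il_if(y_i)\qquad\text{for every polynomial $f$ of degree at most }k.$$
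The $l_i$ sum to 1 and alternate in sign. The rescaled Chebyshev polynomial takes alternating values $\pm1$ at the $y_i$. Using it as $f$ gives
$$\sum_i|l_i|=\cosh\Big(k\,\mathrm{arccosh}\Big(1+\frac4{C_2k^2}\Big)\Big)\le\cosh\sqrt{8/C_2}.$$

Let $W=\sum_i(l_i)_+$. Let $\mu_0$ put mass $(l_i)_+/W$ at each $y_i$. Let $\mu_1$ put mass $1/W$ at $-\varepsilon$ and mass $(-l_i)_+/W$ at each $y_i$. These are probability measures with the same first $k$ moments. Choose $C_2$ so that $1/W\ge1-\eta/200$.

A reliable agent draws $(\theta_1,\dots,\theta_d)$ from $\mu_0^{\otimes d}$. An unreliable agent draws it from $\mu_1^{\otimes d}$, conditioned on having at most $\eta d$ positive coordinates. By Markov's inequality, the conditioning changes the law by at most $1/200$ in total variation.

*Step 2: the transitions.* A state consists of a context $i\in[d]$ and a bit, and the reward is the bit. Call action 1 *scarce* if $B\le M/2$, and action 0 otherwise. Exactly $b$ agents receive the scarce action in each round.

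- Under the scarce action, the next context is uniform. The next bit has mean $1/2+\theta_i$ if the scarce action is 1, and $1/2-\theta_i$ if it is 0.
- Under the other action, the next bit is fair. The context is redrawn uniformly with probability $\rho$ and is kept otherwise.

In both cases $\theta_x=\theta_i$ for a pair $x$ with context $i$. Initial contexts are uniform and initial bits are 0.

We realize this process as follows. Given its parameters, each agent has an i.i.d. stream of *entries*. An entry consists of a uniform context and a hidden bit, drawn as under the scarce action in that context. The agent holds one entry at a time. The scarce action reveals the hidden bit and opens the next entry. The other action opens the next entry with probability $\rho$. Let $J_m$ be the number of entries that agent $m$ opens, including the first. Whatever the parameters,
$$\sum_m\mathbb EJ_m\le M+bT+M\rho T\le3M\rho T.\tag{11}$$

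*Step 3: the first $n$ entries hide the agent's type.* Consider first the two unconditioned product priors. Condition on the contexts of the first $n$ entries, and let $n_i$ of them equal $i$. Bits from different contexts are then independent.

Code the bits of context $i$ by signs $\xi_l$, flipped if the scarce action is 0. Their density with respect to fair signs is $\int\prod_l(1+2\theta\xi_l)\,d\mu(\theta)$. Expand the product and apply Cauchy–Schwarz and Parseval's identity. Since $k$ moments agree, the total variation distance $\tau_i$ between the two laws of these bits satisfies
$$\tau_i^2\le\sum_{r>k}\binom{n_i}{r}(2\alpha)^{2r}.$$
We have $\mathbb E\binom{n_i}r=\binom nr d^{-r}\le(en/(dr))^r$. Hence $\mathbb E\tau_i^2\le\sum_{r>k}(k/(4r))^r\le4^{-k}$. Summing $\mathbb E\tau_i$ over contexts gives a distance of at most $d2^{-k}\le1/200$.

After restoring the conditioning, the first $n$ entries of a reliable and an unreliable agent are within $1/100$ in total variation.

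*Step 4: unreliable agents are often active.* Choose the $B'$ reliable agents uniformly at random. Call the reliable type *special* if $B\le M/2$, and the unreliable type special otherwise. The number $q$ of special agents satisfies $1\le q\le M-1$ and $M-q+1\ge M/2$.

Let $\mathbb P_G$ be the law of the run when the set of special agents is $G$. We also use this notation for $|G|=q-1$, purely as a reference law. For such a set $G$, (11) shows that $\mathbb P_G(J_m>n)$ averages to at most $6\rho T/n\le1/100$ over $m\notin G$.

Couple $\mathbb P_G$ with $\mathbb P_{G\cup\{m\}}$ by maximally coupling the first $n$ entries of agent $m$, and by sharing the other agents' streams and all other coins. By Step 3, on average over $m\notin G$,
$$\mathbb P(\text{the two runs coincide and }J_m\le n)\ge49/50.\tag{12}$$

Let $u$ and $v$ be the mean numbers of activations per reliable and per unreliable agent. Draw $G$ uniformly, and then draw distinct $m,m'\notin G$ uniformly. The mean numbers of activations of $m$ under $\mathbb P_{G\cup\{m\}}$ and under $\mathbb P_{G\cup\{m'\}}$ are $u$ and $v$, in some order. By (12), each is within $T/50$ of the corresponding mean under $\mathbb P_G$. Hence $|u-v|\le T/25$.

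The budget gives $B'u+(M-B')v=BT$. Since $B'\le2B$, we conclude that
$$v\ge0.9\,BT/M .$$

*Step 5: most of these activations are costly.* Let $v_+$ be the mean number of activations in good contexts per unreliable agent. Given the parameters and the past, each entry that such an agent opens has a good context with probability at most $\eta$.

- If $B\le M/2$, each entry carries at most one activation, and $v\ge0.9\rho T$. So $v_+\le\eta(1+\rho T+v)\le v/2$.
- If $B>M/2$, each entry is held for at most $1/\rho$ rounds in conditional expectation, and $v\ge0.45T$. The unreliable agents are special, so (12) gives $v_+\le\eta n/\rho+T/50\le v/2$.

Every other activation of an unreliable agent costs $\varepsilon$. Since $M-B'\ge(M-B)/2$, the average regret is at least $\varepsilon(M-B')v/2\ge\varepsilon\beta T/5$. Fix parameters and initial states for which the regret is at least this large.

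*Step 6: positive transitions.* If $S$ is odd, add an unreachable copy of one state. Then mix every transition row with the uniform row, giving the latter weight $\zeta>0$. This multiplies each $\theta_x$ by $1-\zeta$, and Assumptions 3.1–3.3 now hold. At a fixed horizon the regret is continuous in $\zeta$. For small $\zeta$ we therefore obtain an instance with exactly $B'$ reliable agents, margin at least $\varepsilon/2$, and
$$\mathcal R_T\ge\varepsilon\beta T/6 .$$
By (10) and $\beta\asymp\rho M$, this proves part 1.

For part 2, apply the construction to the first
$$T_0=\Big\lfloor \frac{c_0S}{\rho\Delta^2\log^3S}\Big\rfloor$$
rounds. Choose the universal constant $c_0$ small enough that $T_0\le T$ and that (10) gives $\varepsilon\ge2\Delta$. If $c$ is small enough, the condition $\Delta\le c/\log^2S$ ensures that $bT_0\ge SM\log S$, so the construction applies. The resulting instance has margin at least $\Delta$. Costs are nonnegative, so
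$$\mathcal R_T\ge\frac{\Delta\beta T_0}{3}\ge \frac{c\,SM}{\Delta\log^3S}. \qquad ∎$$
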